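# Minority Takeover at Large Degree: Two Rounds Are Asymptotically as Good as Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous majority dynamics on a random $d$-regular graph, a well-placed minority can force consensus. We ask how much smaller that minority can be if it is given more time. We let the number of nodes $n$ tend to infinity through even values and then take $d$ large. In this regime, rounds after the second are worth nothing to leading order. The minimal initial magnetizations for consensus in two rounds and for eventual consensus are both of order $-d^{-1/2}$, and they differ by $O(d^{-21/40})$.

We identify their common value. Up to a factor $1+o_d(1)$, it is $-d^{-1/2}$ times the largest median of the centered vector $Jx$, where $J$ is a Gaussian symmetric matrix and $x$ ranges over balanced sign vectors.

For magnetization $-\mu/\sqrt d$ with $\mu>0$ small and fixed, we compute the large-degree limit of the entropy of winning initializations and prove that they shatter into small distant clusters. A local algorithm nevertheless finds one in linear time. At large degree, shattering is therefore not the algorithmic barrier for this problem.

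## 1 Introduction

Consider a $d$-regular graph $G$ on $V=\{1,\dots,n\}$ with adjacency matrix $A$. A configuration $x\in\{\pm1\}^n$ has magnetization $m(x)=\frac1n\sum_i x_i$. One round of majority dynamics maps $x$ to $F(x)$, where
$$
F(x)_i=\begin{cases}\operatorname{sign}\,(Ax)_i&\text{if }(Ax)_i\neq0,\\ x_i&\text{otherwise.}\end{cases}
$$
We say that $x$ *wins in $p$ rounds* if $F^p(x)=\mathbf 1$. The value $p=\infty$ means that $x$ wins in some finite number of rounds, which may depend on $n$. Let $m_G^*(p)$ be the least magnetization of a configuration that wins in $p$ rounds.

Summing the inequalities $(Ax)_i\ge0$ shows that $m^*_G(1)\ge0$, so a minority needs at least two rounds. Jankola, Behrens, Koller and Zdeborová [1] estimated $m^*_G(p)$ on random regular graphs for small $d$ and $p$. Their numbers suggest that further rounds are valuable. For $d=8$, the replica symmetric estimate is $-0.015$ for two rounds and $-0.100$ for three. The cost of their method is exponential in $p$, so long trajectories are out of its reach. This leads to our question:

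> *How much does a minority gain by being allowed to wait?*

Throughout, $n$ is even and $G$ is a uniformly random simple $d$-regular graph. "With high probability" (w.h.p.) refers to $n\to\infty$ at fixed $d$. We measure the deficit of the minority on the scale $d^{-1/2}$ and put
$$
\mathcal W_p(\mu)=\{x:\ m(x)\le-\mu/\sqrt d,\ \ x\text{ wins in $p$ rounds}\}.
$$
Our results hold for all sufficiently large $d$.

- **Waiting gains nothing to leading order** (Theorem 1). W.h.p. $m^*_G(2)/m^*_G(\infty)=1-O(d^{-1/40})$. A similar comparison holds for the numbers of winning configurations.
- **The common value solves a static Gaussian problem** (Theorem 2). For all $2\le p\le\infty$, the quantity $-\sqrt d\,m_G^*(p)$ is within $o_d(1)$ of the largest median of the centered local fields in a Sherrington–Kirkpatrick model at zero magnetization.
- **At small deficit, the winners can be counted and they are shattered** (Theorem 3). For each fixed $\mu$ in an interval $(0,\mu_0)$, the entropy of $\mathcal W_p(\mu)$ has an explicit large-degree limit that does not depend on $p\ge2$.
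- **A local algorithm works in the shattered phase** (Theorem 4). It finds an element of $\mathcal W_2(1/10)$, although shattering is present at every small fixed $\mu>0$ once $d$ is large.

The degrees required by our proofs are far larger than those simulated in [1].

Section 2 reviews earlier work. Section 3 reduces the dynamical problem to a static one, and Section 4 derives the first three theorems. Section 5, which does not use the earlier results, gives the algorithm. Two Gaussian computations are deferred to the appendices.

## 2 Related work

**Dynamic monopolies.** Winning sets were studied by Peleg [2] under the name dynamic monopolies. Trade-offs between size and time have been considered for monotone monopolies on structured graphs [3], and by the cavity method for irreversible contagion on random regular graphs [4]. For majority dynamics on good expanders, the expander mixing lemma gives $m_G^*(\infty)\ge-O(d^{-1/2})$ [5, 6]. We repeat this argument in Lemma 1. It loses constant factors, so it cannot compare different time budgets to leading order. A separate line of work treats initializations chosen independently of the graph; see [7] and its references.

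**Large-degree universality.** Dembo, Montanari and Sen [8] related extremal cuts of sparse random graphs to the Sherrington–Kirkpatrick model. Dandi, Gamarnik and Zdeborová [9] used Lindeberg's method to do the same for constraints on local fields. Appendix A adapts these techniques, together with Frieze's use of concentration to strengthen a second moment bound [10]. Such comparisons allow a small fraction of the constraints to fail. Here every node must end at $+1$, and the number of rounds is unbounded.

Our main step, Lemma 3, handles the remaining nodes with an idea from differential privacy. A Gibbs sample depends weakly on each data point [11], and so it cannot overfit the data [12]. In our setting, a data point is the neighborhood of a node.

**Clustering and algorithms.** For random $k$-SAT and graph coloring with large $k$, shattering sets in close to where the known algorithms fail [13]. In binary perceptrons, by contrast, typical solutions are isolated at all densities [14–17], yet the multistage majority algorithm of Kim and Roche finds solutions at small density [18]. Our static problem is of perceptron type. The square-root cost of small moves in Appendix B is the mechanism found in [14], and the voting steps in Lemma 2 and Section 5 are in the spirit of [18]. We show that this behavior also occurs in the bounded-degree problem of [1].

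## 3 Reduction to a static problem

### 3.1 Setting

Let $P=I-\frac1n\mathbf 1\mathbf 1^{\top}$, and let $\mathcal B$ be the set of *balanced* configurations, those with $m(x)=0$. The local fields are
$$
h(x)=Ax/\sqrt d=Ph(x)+\sqrt d\,m(x)\mathbf 1 .
$$
For a symmetric matrix $M$, define
$$
\mathcal S_M(\mu,\alpha)=\{x\in\mathcal B:\ (PMx)_i\ge\mu\text{ for at least $\alpha n$ indices }i\}.
$$
We write $\mathcal S_G$ when $M=A/\sqrt d$. We will show that both $\mathcal W_2(\mu)$ and $\mathcal W_\infty(\mu)$ are comparable to $\mathcal S_G(\mu,\frac12)$.

Fix parameters
$$
d^{-1/40}\le\varepsilon\le\varepsilon_0,\qquad \delta=\varepsilon^5,
$$
where $\varepsilon_0$ is a sufficiently small absolute constant. In particular $d^{-1/2}\le\varepsilon^{20}$. Two configurations are *close* if their Hamming distance is at most $\varepsilon^2n$. A node is *tree-like* if its ball of radius 3 is a tree. We use four standard facts.

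**(F1)** By Friedman's theorem [19], w.h.p. $\|PA\|_{\rm op}\le2\sqrt d$. Hence $\|Ph(x)\|_2^2\le4n$, and flipping $k$ spins changes $Ph(x)$ by a vector of squared norm at most $16k$. In particular, flipping at most $3n/\sqrt d$ spins moves at most $48n/(\varepsilon^2\sqrt d)\le\delta n/2$ coordinates of $Ph(x)$ by more than $\varepsilon$.

**(F2)** W.h.p. all but $o(n)$ nodes are tree-like. Events that hold w.h.p. in the configuration model also hold w.h.p. for $G$ [20].

**(F3)** A configuration is close to at most $e^{\varepsilon n/4}$ configurations.

**(F4)** The map $F$ is monotone. Hence, if $F^2(x)$ has $k$ negative nodes, then $x$ can be *repaired* to win in two rounds by changing at most $d^2k$ spins. It suffices to set to $+1$ the endpoint of every walk of length two from those nodes.

### 3.2 From eventual consensus to a lead after one round

**Lemma 1.** *W.h.p. $\mathcal W_\infty(4)$ is empty and, for all $\mu\ge0$, every $x\in\mathcal W_\infty(\mu)$ is close to an element of $\mathcal S_G(\mu-\varepsilon,\frac12-\delta)$.*

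*Proof.* Suppose $m(x)\le-4/\sqrt d$. A node with $F(x)_i=+1$ has $h_i(x)\ge0$, and hence $(Ph(x))_i\ge4$. By (F1) there are at most $n/4$ such nodes. Thus $m(F(x))\le-\frac12\le-4/\sqrt d$, and by induction $x$ never wins.

So if $x\in\mathcal W_\infty(\mu)$, both $m(x)$ and $m(F(x))$ exceed $-4/\sqrt d$. Then at least $(\frac12-\frac\delta2)n$ nodes have $h_i(x)\ge0$, and these satisfy $(Ph(x))_i\ge\mu$. Balance $x$ by flipping at most $2n/\sqrt d$ spins and apply (F1). ∎

The next step turns slightly less than half of the nodes into slightly more than half. Lowering $\mu$ need not achieve this, because there may be no fields just below $\mu$. Instead we recruit a few nodes whose fields may be far below it.

**Lemma 2.** *W.h.p., for all $|\mu|\le5$, every $x\in\mathcal S_G(\mu,\frac12-\delta)$ is close to an element of $\mathcal S_G(\mu-\varepsilon,\frac12+2\delta)$.*

*Proof.* Choose a set $T$ of $\lceil(\frac12-\delta)n\rceil$ nodes with $h_i(x)\ge\mu$. By (F1), the set $U=\{i\notin T:h_i(x)\ge-4\}$ has at least $n/4$ elements.

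Put $\rho=20\delta$ and $\nu=50\sqrt\rho$. Let $\xi_i=0$ on $T$. Outside $T$, let the $\xi_i$ be independent, equal to each of $\pm1$ with probability $\rho$ and to $0$ otherwise. Let $z_j=\operatorname{sign}(A\xi)_j$, with ties broken by independent fair coins. Independently for each $j$, set $x'_j=z_j$ with probability $\nu$ and $x'_j=x_j$ otherwise. By symmetry $\mathbb Ez_j=0$.

For $i\in T$ we therefore have
$$\mathbb E h_i(x')=(1-\nu)h_i(x)\ge\mu-5\nu\ge\mu-\varepsilon/2 .$$
Now let $i\in U$, let $j$ be a neighbor of $i$, and write $S=(A\xi)_j-\xi_i$. This is a sum of $k\le d$ independent copies of $\xi_i$. Symmetry and Fourier inversion give
$$
\begin{aligned}
\mathbb E[z_j\mid\xi_i=1]\ \ge\ \mathbb P(S=0)&=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-2\rho(1-\cos t)\big)^k\,\mathrm dt\\
&\ge\frac1{2\pi}\int_{|t|\le(\rho d)^{-1/2}}(1-\rho d\,t^2)\,\mathrm dt\ \ge\ \frac1{5\sqrt{\rho d}} .
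\end{aligned}
$$
Hence $\mathbb E[h_i(x')\mid\xi_i=1]\ge-4+\nu/(5\sqrt\rho)=6\ge\mu$.

If $i$ is tree-like, then given $\xi_i$ the spins $x'_j$ at its neighbors are independent, each with variance at most $4\nu$. By Bernstein's inequality, $h_i(x')$ falls more than $\varepsilon/2$ below its conditional mean with probability at most $\exp(-\varepsilon^2/(36\nu))$. This is at most $\delta/2$, because $\nu=O(\varepsilon^{5/2})$. The expected number of nodes with $h_i(x')\ge\mu-\varepsilon$ is thus at least
$$
(1-\tfrac\delta2)\big(|T|+\rho|U|\big)-o(n)\ \ge\ (\tfrac12+\tfrac72\delta)n-o(n).
$$

This number, the sum $\sum_jx'_j$ and the distance from $x$ to $x'$ are sums of $n$ bounded terms, each independent of all but $O_d(1)$ of the others. Their variances are therefore $O_d(n)$. By Chebyshev's inequality, some outcome has at least $(\frac12+3\delta)n$ such nodes, has $|\sum_j x'_j|\le n^{2/3}$, and lies within distance $2\nu n$ of $x$. Balancing this outcome changes only $o(n)$ spins and fields. ∎

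### 3.3 From a lead after one round to consensus after two

If $F(x)$ has a lead of order $\delta$, then (F1) bounds the number of negative nodes in $F^2(x)$ by $O(n/(\delta^2d))$. That is far too many to repair, since their neighborhoods could cover the graph. We show that a *random* configuration with such a lead does much better.

Let $\phi$ equal $0$ on $(-\infty,\varepsilon]$, equal $1$ on $[2\varepsilon,\infty)$, and be linear in between. Define
$$
H_G(x)=\sum_i\phi(h_i(x)),\qquad w_G(x)=\exp\Big(-\frac4\delta\big[(\tfrac12+\delta)n-H_G(x)\big]_+\Big).
$$
For even $k$ with $|k|\le n$, let $\pi_{G,k}$ be the probability measure proportional to $w_G$ on $X_k=\{x:\sum_ix_i=k\}$. Put $r=\lceil n/d^4\rceil$. Call $x$ *leading* if $H_G(x)\ge(\frac12+\frac\delta2)n$. Call it *defective* if it is leading and $F^2(x)$ has at least $r$ negative nodes.

**Lemma 3.** *W.h.p. $\pi_{G,k}(x\text{ is defective})\le\frac14$ for every $k$.*

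*Proof.* We work in the configuration model, where $G$ is a uniform perfect matching of the $nd$ half-edges. Fix $k$ and drop it from the notation. Fix a set $D$ of $r$ nodes, with half-edges $a_1,\dots,a_L$, so that $L=dr\le2n/d^3$. Let $\mathcal E(G)$ be the set of leading $x\in X_k$ such that $F^2(x)=-1$ on all of $D$.

*Rewiring.* Draw independent uniform half-edges $b_1,\dots,b_L$. Let $\tau$ exchange $a_j$ and $b_j$ for each $j$ such that $b_j\notin\{a_1,\dots,a_L,b_1,\dots,b_{j-1}\}$. These transpositions are disjoint. Let $G^\tau$ be the image of the matching $G$ under $\tau$. Since $\tau$ is independent of $G$, the matching $G^\tau$ is again uniform.

At most $4L$ half-edges change partner. Hence, for every $x$,
$$
|H_G(x)-H_{G^\tau}(x)|\le\frac{8L}{\varepsilon\sqrt d},\qquad
\pi_{G^\tau}(x)\le\exp\Big(\frac{64L}{\delta\varepsilon\sqrt d}\Big)\pi_G(x)\le e^{64\varepsilon^{14}L}\,\pi_G(x).\tag{1}
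$$

*A fixed configuration rarely fails after rewiring.* We claim that for every $G$ and $x$,
$$
\mathbb P_\tau\big(x\in\mathcal E(G^\tau)\big)\le e^{-\delta^2L/128}.\tag{2}
$$
Let $Y$ be the set of nodes whose field in $G$ exceeds $\varepsilon$. By (1), the probability in (2) is zero unless $|Y|\ge H_G(x)\ge(\frac12+\frac\delta3)n$, so assume this. Let $u_j$ be the node carrying the $G$-partner of $b_j$. The $u_j$ are independent and uniform on $V$.

Write $e(a)$ for the set of endpoints of the edge of $G$ that contains the half-edge $a$. Say that $j$ *collides* if $e(b_j)$ meets some $e(a_l)$, or some $e(b_l)$ with $l<j$. Given $b_1,\dots,b_{j-1}$, this has probability at most $8L/n\le16/d^3$. Say that $j$ is *clean* if it does not collide and $e(b_j)$ also avoids every $e(b_l)$ with $l>j$. The sets $e(b_j)$ of non-colliding indices are disjoint, so each collision spoils at most two of them. The number of unclean indices is therefore at most three times the number of collisions.

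If $j$ is clean, then in $G^\tau$ the half-edge $a_j$ leads to $u_j$, and at most two half-edges of $u_j$ have changed partner. The field at $u_j$ has then moved by at most $4/\sqrt d<\varepsilon$. So if $u_j\in Y$, the node $u_j$ is positive after one round on $G^\tau$.

If $x\in\mathcal E(G^\tau)$, at most $L/2$ of the $a_j$ lead to nodes that are positive after one round. Consequently
$$
\sum_{j=1}^L\big(\mathbb 1[u_j\in Y]-3\cdot\mathbb 1[j\text{ collides}]\big)\le L/2 .
$$
Each summand lies in $[-3,1]$ and has conditional mean at least $\frac12+\frac\delta4$ given the earlier draws. The Azuma–Hoeffding inequality gives (2).

*Conclusion.* By (1), (2) and $\delta^2=\varepsilon^{10}\ge d^{-1/4}$,
$$
\mathbb E\,\pi_G(\mathcal E(G))=\mathbb E\,\pi_{G^\tau}(\mathcal E(G^\tau))
\le\exp\big(64\varepsilon^{14}L-\varepsilon^{10}L/128\big)\le\exp(-d^{3/4}r/200).
$$
There are at most $(ed^4)^r$ choices of $D$, so the expected mass of the defective configurations is at most $e^{-r}$. Markov's inequality and a union bound over the $n+1$ values of $k$ finish the proof. ∎

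**Lemma 4.** *W.h.p., for all $|\mu|\le5$,*
$$|\mathcal W_2(\mu-4\varepsilon)|\ge e^{-\varepsilon n}\,|\mathcal S_G(\mu,\tfrac12+2\delta)|.$$

*Proof.* Write $\mathcal S$ for the set on the right, and assume it is nonempty. Let $k$ be the least even integer with $k\sqrt d/n\ge-\mu+3\varepsilon$. Move each element of $\mathcal S$ into $X_k$ by flipping $|k|/2\le3n/\sqrt d$ spins. By (F1), the result has at least $(\frac12+\delta)n$ fields that are at least $2\varepsilon$, so it has weight $1$. By (F3), the total weight $Z$ of $X_k$ is at least $\max\{1,e^{-\varepsilon n/4}|\mathcal S|\}$.

The non-leading configurations have total weight at most $2^ne^{-2n}\le Z/4$. By Lemma 3, those that are leading and not defective have total weight at least $Z/2$. All weights are at most $1$, so there are at least $Z/2$ of them.

Repair each of them using (F4). This changes at most $d^2r\le2n/d^2$ spins, so it raises $\sqrt d\,m(x)$ by less than $\varepsilon/2$. The result lies in $\mathcal W_2(\mu-4\varepsilon)$, and a second use of (F3) gives the bound. ∎

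## 4 Results for Minority Takeover at Large Degree

### 4.1 Two rounds suffice

**Theorem 1.** *Let $d$ be sufficiently large and put $\varepsilon=d^{-1/40}$. W.h.p., for every $\mu\ge0$,*
$$
|\mathcal W_2(\mu-6\varepsilon)|\ \ge\ e^{-2\varepsilon n}\,|\mathcal W_\infty(\mu)| .\tag{3}
$$
*Moreover, w.h.p.*
$$
-\frac4{\sqrt d}<m^*_G(\infty)\le m^*_G(2)\le-\frac1{10\sqrt d}
\qquad\text{and}\qquad m^*_G(2)-m^*_G(\infty)\le6\,d^{-21/40}.
$$

*Proof.* By Lemma 1 we may assume $\mu<4$. Lemmas 1 and 2 and (F3) give
$$|\mathcal S_G(\mu-2\varepsilon,\tfrac12+2\delta)|\ge e^{-\varepsilon n/2}|\mathcal W_\infty(\mu)|,$$
and Lemma 4 yields (3). The lower bound on $m_G^*(\infty)$ comes from Lemma 1, and the upper bound on $m^*_G(2)$ from Theorem 4 below. For the last inequality, take $\mu=-\sqrt d\,m^*_G(\infty)$ in (3). ∎

### 4.2 The Gaussian median problem

Let $J=(\Gamma+\Gamma^\top)/\sqrt{2n}$, where $\Gamma$ has independent standard normal entries and is independent of $G$. By the median of a vector in $\mathbb R^n$ we mean its $(n/2)$-th largest coordinate. Define
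$$
\kappa(J)=\max_{x\in\mathcal B}\ \operatorname{median}(PJx).
$$
Thus $\kappa(J)\ge\mu$ exactly when $\mathcal S_J(\mu,\frac12)$ is nonempty. A zero-sum vector with median $t$ has mean square at least $t^2$, so w.h.p. $|\kappa(J)|\le\|J\|_{\rm op}=2+o(1)$.

**Theorem 2.** *For every $\eta>0$ and all $d\ge d_0(\eta)$, w.h.p.*
$$
\big|\sqrt d\,m^*_G(p)+\kappa(J)\big|\le\eta\qquad\text{for all }2\le p\le\infty .
$$

The proof uses the following comparison, proved in Appendix A. For a deterministic set $\Omega=\Omega_n\subseteq\mathcal B^2$, let $N_M(\mu,\alpha)=|\Omega\cap\mathcal S_M(\mu,\alpha)^2|$. When $\Omega$ is the diagonal, this equals $|\mathcal S_M(\mu,\alpha)|$.

**Lemma 5.** *Fix $\mu$, $\alpha$, $\Omega$ and $\eta\in(0,1)$, and let $d\ge d_1(\eta)$.*

*(a) W.h.p. $N_J(\mu-\eta,\alpha-\eta)\ge e^{-\eta n}N_G(\mu,\alpha)$. The same holds with $G$ and $J$ exchanged.*

*(b) Let $R_n\ge1$ be deterministic. If $\mathbb P(N_J(\mu,\alpha)\ge R_n)=e^{-o(n)}$, then w.h.p. $N_G(\mu-\eta,\alpha-\eta)\ge e^{-\eta n}R_n$.*

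*Proof of Theorem 2.* Fix $\varepsilon\le\min\{\varepsilon_0,\eta/7\}$ and let $d$ be large. We use Lemma 5(a) with tolerance $\delta$ at the finitely many points of $\varepsilon\mathbb Z\cap[-5,5]$.

Round $-\sqrt d\,m^*_G(\infty)$ down to a grid point $\mu\ge0$. By Lemmas 1 and 2, $\mathcal S_G(\mu-2\varepsilon,\frac12+2\delta)$ is nonempty. Hence so is $\mathcal S_J(\mu-3\varepsilon,\frac12)$, which gives $\kappa(J)\ge-\sqrt d\,m_G^*(\infty)-4\varepsilon$.

Conversely, round $\kappa(J)$ down to a grid point $\mu$. Then $\mathcal S_G(\mu-\varepsilon,\frac12-\delta)$ is nonempty. By Lemmas 2 and 4, so is $\mathcal W_2(\mu-6\varepsilon)$, which gives $-\sqrt d\,m^*_G(2)\ge\kappa(J)-7\varepsilon$. Monotonicity in $p$ completes the proof. ∎

### 4.3 Entropy and shattering at small deficit

Let $\Phi$ be the standard normal distribution function, and set
$$
s(\mu)=\log2+\frac12\min_{\lambda\in\mathbb R}\Big\{\lambda^2+\log\big[4\Phi(\mu+\lambda)\big(1-\Phi(\mu+\lambda)\big)\big]\Big\}
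=\log2-\frac{\mu^2}{\pi-2}+O(\mu^4).
$$

**Theorem 3.** *There is an absolute constant $\mu_0\in(0,\frac1{10})$ such that the following hold for each fixed $\mu\in(0,\mu_0)$.*

*(a) For every $\eta>0$ and all sufficiently large $d$, w.h.p.*
$$\Big|\frac1n\log|\mathcal W_p(\mu)|-s(\mu)\Big|\le\eta\qquad\text{for all }2\le p\le\infty.$$

*(b) There is $\gamma_0>0$ with the following property. For every $\gamma_1\in(0,\gamma_0/2)$ there is $c>0$ such that, for all sufficiently large $d$, w.h.p. and for all $2\le p\le\infty$, at most an $e^{-cn}$ fraction of the $x\in\mathcal W_p(\mu)$ have an element of $\mathcal W_\infty(\mu)$ at Hamming distance in $[\gamma_1n,\gamma_0n]$.*

After the exceptional fraction in (b) is removed, "distance less than $\gamma_1n$" is an equivalence relation. Its classes are clusters of diameter less than $\gamma_1n$, at mutual distance more than $\gamma_0n$. Since $\gamma_1$ is arbitrary, the number of clusters accounts for all of the entropy as $d\to\infty$. This agrees with a numerical trend reported in [1].

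The Gaussian input is the next lemma, proved in Appendix B. Write $\mathcal T_\eta=\mathcal S_J(\mu-\eta,\frac12-\eta)$.

**Lemma 6.** *For each sufficiently small $\mu>0$ there are $c_1,\gamma_*>0$ such that the following hold for every $\eta\in(0,\frac12)$.*

*(a) $\mathbb P\big(|\mathcal T_\eta|\ge e^{n(s(\mu)-\eta)}\big)=e^{-o(n)}$.*

*(b) For $0\le\gamma\le\gamma_*$, the expected number of ordered pairs in $\mathcal T_\eta$ at distance $\gamma n$ is at most $C_\eta\, e^{n(s(\mu)+3\eta-c_1\sqrt\gamma)}$.*

*Proof of Theorem 3.* Fix a small $\varepsilon$ and then let $d$ be large. All the bounds below hold w.h.p.

(a) Lemmas 6(a) and 5(b), with tolerance $\delta/2$, give $|\mathcal S_G(\mu-\varepsilon,\frac12-\delta)|\ge e^{n(s(\mu)-\delta)}$. By Lemma 2, (F3) and Lemma 4,
$$|\mathcal W_2(\mu-6\varepsilon)|\ge e^{n(s(\mu)-2\varepsilon)}.$$
Apply this at $\mu+6\varepsilon$ and use the continuity of $s$ to obtain the lower bound.

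For the upper bound, Lemma 1, (F3) and Lemma 5(a) give $|\mathcal W_\infty(\mu)|\le e^{2\varepsilon n}|\mathcal T_{2\varepsilon}|$. By Lemma 6(b) with $\gamma=0$ and Markov's inequality, this is at most $e^{n(s(\mu)+9\varepsilon)}$.

(b) Put $\gamma_0=\gamma_*/2$, and let $\Omega$ consist of the balanced pairs at distance in $[\gamma_1n/2,\gamma_*n]$. For small $\varepsilon$, Lemma 1 maps each pair in $\mathcal W_\infty(\mu)$ at distance in $[\gamma_1n,\gamma_0n]$ to a pair in $\Omega$. The same steps as for the upper bound show that the number of such pairs is at most
$$\exp\big(n(s(\mu)+9\varepsilon-c_1\sqrt{\gamma_1/2})\big).$$
For small enough $\varepsilon$, this is exponentially smaller than $|\mathcal W_2(\mu)|$ by (a). ∎

## 5 A Local Algorithm

The minority gives up on one tenth of the nodes and avoids placing its members next to them. Those nodes lose the first round by a wide margin, while the other nine tenths gain a small advantage.

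**Algorithm 1.**

1. Mark each node independently with probability $1/10$. Let $N_j$ be the number of marked neighbors of $j$.
2. Draw independent $U_j$ uniform on $[0,1]$. Set $x_j=+1$ if $N_j+U_j\le\theta$, and $x_j=-1$ otherwise. The threshold $\theta=\theta(d)$ is chosen so that $\mathbb Ex_j=-0.11/\sqrt d$.
3. Compute $F^2(x)$ and repair $x$ as in (F4).

The output at a node depends only on its ball of radius 5, and the running time is linear in $n$.

**Theorem 4.** *Let $d$ be sufficiently large. On any sequence of $d$-regular graphs in which all but $o(n)$ nodes are tree-like, Algorithm 1 returns an element of $\mathcal W_2(1/10)$ w.h.p.*

*Proof.* The output wins in two rounds by (F4), so only its magnetization needs a bound.

Let $m_0$ and $m_1$ be the means of $x_j$ given that one specified neighbor is unmarked or marked, respectively. Let $N'\sim\mathrm{Bin}(d-1,\frac1{10})$. The central limit theorem gives $\theta=d/10+o(\sqrt d)$. The local limit theorem then gives
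$$
m_0-m_1=2\,\mathbb P(\theta-1<N'+U_j\le\theta)=\frac{2+o_d(1)}{0.3\sqrt{2\pi d}} .
$$
Since $m_0=\mathbb Ex_j+(m_0-m_1)/10$, we obtain $\sqrt d\,m_0\to\frac{2}{3\sqrt{2\pi}}-0.11>0.15$.

Let $v$ be tree-like. For each neighbor $i$ of $v$, let $T_i$ be the sum of $x_j$ over the neighbors $j\ne v$ of $i$. These $d$ sums are independent. Given that $i$ is unmarked, $T_i$ is a sum of $d-1$ independent signs of mean $m_0$. So for large $d$,
$$\mathbb P(T_i\ge2)\ge0.9\,\Phi(0.15)>0.503 .$$
The event $T_i\ge2$ forces $F(x)_i=+1$. By Hoeffding's inequality,
$$\mathbb P(F^2(x)_v=-1)\le e^{-2(0.003)^2d}\le d^{-4}/2 .$$

The number of negative nodes of $F^2(x)$ and the sum $\sum_jx_j$ have variance $O_d(n)$. Hence w.h.p. there are at most $n/d^4$ such nodes, and $m(x)=-0.11/\sqrt d+o(1)$. The repair raises the magnetization by at most $2/d^2<0.005/\sqrt d$. ∎

**Implications for algorithmic hardness.** On the evidence of simulations with $3\le d\le6$, it is hypothesized in [1] that the dynamical one-step replica symmetry breaking threshold is where winning initializations become hard to find. The geometric meaning of that threshold is the onset of shattering. With this meaning, the hypothesis fails for all $p\ge2$ once $d$ is large. Shattering is already present at a magnetization of size $o(d^{-1/2})$, while Algorithm 1 reaches $-\frac1{10}d^{-1/2}$. This is a statement about the geometry of the solutions; we do not analyze the cavity equations themselves.

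## 6 Conclusion and Future Work

On random regular graphs of large degree, the second round makes minority takeover possible, and later rounds improve it only at lower order. To leading order, the minority has the single task of making the median local field positive.

Several questions remain open. We have not optimized the exponent in Theorem 1, and we do not know the true order of $m^*_G(2)-m^*_G(\infty)$. Our results place $\kappa(J)$ between $\frac1{10}-o(1)$ and $2+o(1)$, but we do not prove that it converges as $n\to\infty$. It would also be interesting to find the full range of validity of the formula $s(\mu)$, and the largest deficit that efficient algorithms can overcome.

## A Comparison with the Gaussian Matrix

We prove Lemma 5, assuming that $\Omega$ is nonempty. Constants $C$ depend only on $\eta$.

**A smooth count.** Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\mu-\eta]$ and to $1$ on $[\mu,\infty)$. Choose a smooth $\psi:\mathbb R\to[0,3]$ equal to $3$ on $(-\infty,\alpha-\eta]$ and to $0$ on $[\alpha,\infty)$. Their first three derivatives can be bounded by $C$. Set
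$$
E_M(x)=n\,\psi\Big(\frac1n\sum_i\chi\big((PMx)_i\big)\Big),\qquad
\Psi(M)=\log\sum_{(x,x')\in\Omega}e^{-E_M(x)-E_M(x')} .
$$
Since $4^ne^{-3n}\le e^{-n}$,
$$
N_M(\mu,\alpha)\le e^{\Psi(M)}\le N_M(\mu-\eta,\alpha-\eta)+e^{-n}.\tag{4}
$$
Also, $\Psi$ is $C$-Lipschitz for the seminorm $\|M\|_*=\max_{x\in\mathcal B}\|PMx\|_1\le n\|M\|_F$.

**Concentration.** As a function of $\Gamma$, $\Psi(J)$ is $C\sqrt n$-Lipschitz. It therefore deviates from its mean by more than $\eta n/4$ with probability at most $2e^{-n/C}$.

Let $A$ come from the configuration model. If switching two edges changes a function by $O(1)$, then exposing the edges one at a time gives a martingale with $O(1)$ increments [20]. By Azuma's inequality, $\Psi(A/\sqrt d)$ is w.h.p. within $o(n)$ of its mean.

It remains to prove
$$
|\mathbb E\Psi(A/\sqrt d)-\mathbb E\Psi(J)|\le Cnd^{-1/4}+o(n).\tag{5}
$$
Indeed, for large $d$, (5) implies $|\Psi(A/\sqrt d)-\Psi(J)|\le\eta n/2$ w.h.p. Together with (4), this gives (a). Under the hypothesis of (b), the exponential tail bound forces $\mathbb E\Psi(J)\ge\log R_n-\eta n/4$, and (b) follows in the same way.

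**Removing the degree constraint.** Let $A'$ be the sum of $nd/2$ independent matrices $e_ie_j^\top+e_je_i^\top$, with $i,j$ independent and uniform. Given its degrees $(d_v)$, this is a configuration model. Put $K=\frac12\sum_v|d_v-d|$, so that $\mathbb EK^2\le n^2d$.

Choose labelings $\ell,\ell':[nd]\to V$, with fibers of sizes $d$ and $d_v$ respectively, that differ at exactly $K$ points. Build both $A$ and $A'$ from one uniform perfect matching $\sigma$ of $[nd]$. Then $\|A-A'\|_*$ is the maximum, over $x\in\mathcal B$ and $y\in P\{\pm1\}^n$, of
$$
y^\top(A-A')x=\sum_{a\in[nd]}\big(y_{\ell(a)}x_{\ell(\sigma a)}-y_{\ell'(a)}x_{\ell'(\sigma a)}\big).
$$
The sums $\sum_ax_{\ell(a)}$ and $\sum_ay_{\ell(a)}$ vanish, and their counterparts for $\ell'$ are $O(K)$. Since $\sigma a$ is uniform on $[nd]\setminus\{a\}$, the display has conditional mean $O(1+K^2/(nd))$.

The display is determined by the partners of the $K$ exceptional points. Exposing these gives a martingale with at most $K$ steps and $O(1)$ increments. Azuma's inequality and a union bound over the at most $4^n$ pairs $(x,y)$ yield
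$$
\mathbb E\|A-A'\|_*=O\Big(1+\frac{\mathbb EK^2}{nd}+\mathbb E\sqrt{nK}\Big)=O(nd^{1/4}).
$$
Next, replace the number of edges of $A'$ by a Poisson variable of mean $nd/2$. This changes $A'$ by $o(n)$ in expected seminorm. It produces $B+B^\top$, where the $B_{ij}$ are independent Poisson variables of mean $d/(2n)$.

**Lindeberg replacement.** Put $Y_{ij}=(B_{ij}-\frac d{2n})/\sqrt d$. Since $\mathbf 1^\top x=0$ on $\mathcal B$, we have $\Psi((B+B^\top)/\sqrt d)=\Psi(Y+Y^\top)$. The $Y_{ij}$ have the same mean and variance as $\Gamma_{ij}/\sqrt{2n}$, and $\mathbb E|Y_{ij}|^3=O(1/(n\sqrt d))$.

Varying $Y_{ij}$ moves $PMx$ along $P(x_je_i+x_ie_j)$, a vector of $\ell^1$-norm at most $4$. Hence the first three derivatives of $E_M(x)$ in $Y_{ij}$ are bounded by $C$, and so is the third derivative of $\Psi$. Replace the $n^2$ entries by Gaussians one at a time. By Taylor's theorem, the mean of $\Psi$ changes by at most $Cn/\sqrt d+C\sqrt n$ in total. This proves (5). ∎

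## B Moments in the Gaussian Model

We prove Lemma 6.

**The tilt.** For a standard normal $g$, put
$$
\Lambda(\lambda,\beta)=\log\mathbb E\,e^{-\lambda g+\beta(\mathbb 1[g\ge\mu]-1/2)}
=\frac{\lambda^2}2+\log\Big(e^{\beta/2}\big(1-\Phi(\mu+\lambda)\big)+e^{-\beta/2}\Phi(\mu+\lambda)\Big).
$$
This function is strictly convex, and for $\mu=0$ it has a nondegenerate minimum at the origin. By the implicit function theorem, for small $\mu>0$ its minimizer satisfies
$$\lambda=\frac{2\mu}{\pi-2}+O(\mu^2),\qquad e^\beta=\frac{\Phi(\mu+\lambda)}{1-\Phi(\mu+\lambda)} .$$
So $\lambda$ and $\beta$ are positive and tend to $0$ with $\mu$, and we may assume $3\lambda+\beta\le1$. The minimum value is $-I$, where $I=\log2-s(\mu)$. Define
$$
f(t)=\exp\big(I-\lambda t+\beta(\mathbb 1[t\ge\mu]-\tfrac12)\big),\qquad\text{so that}\quad\mathbb Ef(g)=1,\quad\mathbb E\,gf(g)=0 .
$$

**Two scalar inequalities.** Let $g,g'$ be standard normals with correlation $q$. If $\mu$ is small, then for all $q\in[-1,1]$ and all real $b,b'$,
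$$
\log\mathbb E\,f(g+b)f(g'+b')\le\frac{q^2+b^2+b'^2}{40}.\tag{6}
$$
To see this, note that the left side and its gradient in $(q,b,b')$ vanish at the origin. As $\mu\to0$, we have $f\to1$ pointwise with $f(t)\le e^{1+|t|}$. Differentiating the Gaussian density shows that the left side tends to $0$ in $C^2$ on the ball of radius $\frac12$. This proves (6) on that ball. Outside the ball, it suffices that the left side is at most $2I+\beta+2\lambda^2+\lambda(|b|+|b'|)$.

Now fix $\mu$. There are $c_1,\gamma_*>0$ such that, for $q=1-2\gamma$ with $0\le\gamma\le\gamma_*$ and all $b,b'$,
$$
\log\mathbb E\sqrt{f(g+b)f(g'+b')}\le-2c_1\sqrt\gamma+\frac{b^2+b'^2}{20}.\tag{7}
$$
Put $R=b^2+b'^2$. Taking $q=b'=0$ in (6) gives $\mathbb Ef(g+b)\le e^{b^2/40}$. Hence
$$
\mathbb E\sqrt{f(g+b)f(g'+b')}\le e^{R/40}-\tfrac12\,\mathbb E\Big(\sqrt{f(g+b)}-\sqrt{f(g'+b')}\Big)^2 .
$$
Since $f$ jumps upward at $\mu$, there is $\rho\in(0,\frac12)$ with $\sqrt{f(t)}-\sqrt{f(t')}\ge\rho$ whenever $\mu-4\rho\le t'<\mu\le t\le\mu+\rho$.

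Suppose $R\le\rho^2$ and $\gamma\le\rho^2$, and assume by symmetry that $b\ge b'$. Given $g$, the difference $g-g'$ is normal with mean $2\gamma g$ and variance $4\gamma(1-\gamma)$. So the event
$$\{\mu\le g+b\le\mu+\sqrt\gamma,\ \ \sqrt\gamma<g-g'<2\sqrt\gamma\}$$
has probability at least a constant times $\sqrt\gamma$. On this event the squared difference is at least $\rho^2$, which gives (7) for a suitable $c_1$. If instead $R>\rho^2$, then $R/40\le R/20-\rho^2/40$, and (7) holds once $\gamma_*$ is small.

**The probability of a pair.** Let $x,x'\in\mathcal B$ have overlap $q=x^\top x'/n$, and let $a\in\{\frac12,1\}$. Suppose that
$$\log\mathbb E\,[f(g+b)f(g'+b')]^a\le\omega+\frac{b^2+b'^2}{20}\qquad\text{for all }b,b'.$$
We claim that
$$
\mathbb P(x,x'\in\mathcal T_\eta)\le C_\eta\exp\big(n(\omega-2aI+3\eta)\big).\tag{8}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U=\operatorname{span}(x,x')$. By rotational invariance, the blocks $Q=\Pi J\Pi$ and $(P-\Pi)J\Pi$ are independent. The first has density proportional to $e^{-n\|Q\|_F^2/4}$. The second has independent $N(0,1/n)$ entries in orthonormal bases.

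Let $\Gamma_0:\mathcal U\to\mathcal U\oplus\mathbb R\mathbf 1$ also have independent $N(0,1/n)$ entries, independently of $J$. Put
$$
\mathbf g=(P-\Pi)Jx+\Gamma_0x,\qquad \mathbf b=Qx+2\eta\mathbf 1,
$$
and define $\mathbf g',\mathbf b'$ from $x'$ in the same way. The pairs $(g_i,g_i')$ are independent standard normal pairs with correlation $q$, and they are independent of $Q$.

The map $\Gamma_0$ has at most six entries. So the event $\sqrt n\|\Gamma_0\|_F\le\eta$, which is independent of $J$, has probability at least some $c_\eta>0$. On this event,
$$PJx+\eta\mathbf 1\le\mathbf g+\mathbf b\le PJx+3\eta\mathbf 1$$
coordinatewise. If also $x\in\mathcal T_\eta$, then $\mathbf g+\mathbf b$ has average at most $3\eta$, and at least $(\frac12-\eta)n$ of its coordinates are at least $\mu$. Therefore $\prod_if(g_i+b_i)\ge e^{n(I-\eta)}$, and likewise for $x'$. Markov's inequality gives
$$
c_\eta\,\mathbb P(x,x'\in\mathcal T_\eta)\le e^{-2an(I-\eta)+n\omega}\ \mathbb E\exp\Big(\frac{\|\mathbf b\|_2^2+\|\mathbf b'\|_2^2}{20}\Big).
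$$
Since $Qx\perp\mathbf 1$, we have $\|\mathbf b\|_2^2\le n\|Q\|_F^2+4\eta^2n$, and the same holds for $\mathbf b'$. Finally $\mathbb Ee^{n\|Q\|_F^2/10}\le(3/5)^{-3/2}$. This proves (8).

**Proof of (b).** There are at most $2^n\binom n{\gamma n}$ ordered pairs at distance $\gamma n$. After decreasing $\gamma_*$, this is at most $2^ne^{c_1\sqrt\gamma\,n}$. Apply (8) with $a=\frac12$ and $\omega=-2c_1\sqrt\gamma$, as (7) permits.

**Proof of (a).** For fixed $x\in\mathcal B$, the vector $Jx$ has the law of $\mathbf g+\zeta x$, where $\mathbf g$ is a standard normal vector and $\zeta\sim N(0,1/n)$ is independent of it. Apply Cramér's theorem to the vectors $(g_i,\mathbb 1[g_i\ge\mu]-\frac12)$, whose rate function at the origin is $I$. With probability at least $e^{-n(I+o(1))}$, both of their empirical means, and also $\zeta$, are smaller than $\eta/2$ in absolute value. In that case $x\in\mathcal T_\eta$. Thus $\mathbb E|\mathcal T_\eta|\ge e^{n(s(\mu)-o(1))}$.

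By (6), we may apply (8) with $a=1$ and $\omega=q^2/40$. The average of $e^{nq^2/40}$ over all pairs of sign vectors is bounded, so $\mathbb E|\mathcal T_\eta|^2\le C'_\eta e^{n(2s(\mu)+3\eta)}$. For large $n$, the Paley–Zygmund inequality gives
$$
\mathbb P\big(|\mathcal T_\eta|\ge e^{n(s(\mu)-\eta)}\big)\ge e^{-4\eta n}.
$$
The event on the left grows with $\eta$. Its probability is therefore eventually at least $e^{-4\eta'n}$ for every $\eta'\in(0,\eta)$, which proves (a). ∎
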